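# Sharp Rates for the Spline Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin (2000) proved that the support vector machine (SVM) with the first order spline kernel on an interval approaches the Bayes rule, with excess risk of order $n^{-\gamma}$ for some $\gamma\le 1/2$. We obtain sharp rates for this machine and for splines of every integer order $m>d/2$ in dimension $d$. The main result is an oracle inequality for the misclassification rate itself, which requires no regularity of the conditional probability or of the decision boundary. For design densities bounded above and below, it shows that the SVM is minimax optimal, up to a constant factor, under the usual approximation and noise conditions. When the conditional probability crosses $1/2$ with exponent $\alpha>0$ in Lin's setting, the rate is $n^{-(\alpha+1)/(2\alpha+1)}$. At low noise the hinge risk provably converges more slowly. We also replace Lin's pointwise rate $n^{-1/3}\lambda^{-2/3}$ by the sharp rate $n^{-2}\lambda^{-1}$, and by $n^{-2m/d}\lambda^{-1}$ in general.

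**Key Words and Phrases:** Support Vector Machine, Bayes Rule, Sobolev Space, Oracle Inequality, Noise Condition, Minimax Rate.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with law $P$, where $X\in\Omega=[0,1]^d$ and $Y\in\{-1,1\}$. A real function $f$ classifies by its sign, with $\mathrm{sign}(0)=1$. Its error rate is $R(f)=Pr\{Y\ne \mathrm{sign} f(X)\}$. We study how fast the error rate of the SVM approaches the smallest possible value $R^*$.

### 1.1 The Bayes rule and the hinge loss

Write
$$p(x)=Pr\{Y=1\mid X=x\},\qquad \eta^*=\mathrm{sign}(2p-1),\qquad \mu=|2p-1|.$$
The Bayes rule $\eta^*$ attains $R^*$, and
$$R(f)-R^*=\int\mu\,1\{\mathrm{sign} f\neq\eta^*\}\,dP_X .$$
Let $\phi(t)=(1-t)_+$. The hinge risk is $l(f)=E\phi(Yf(X))$, and $l_n(f)$ is its empirical version. The Bayes rule also minimizes $l$. With $l^*=l(\eta^*)$ one has $R(f)-R^*\le l(f)-l^*$; see Lin (2000) and Zhang (2004).

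### 1.2 The spline SVM

Fix an integer $m>d/2$ and put $\sigma=2m/d>1$. For $f$ in the Sobolev space $H^m=H^m(\Omega)$ and $B\subset\Omega$, let
$$J_B(f)=\sum_{|j|=m}\frac{m!}{j!}\int_B(\partial^jf)^2dx,\qquad J=J_\Omega .$$
The SVM solution $\hat f$ is any measurable choice of minimizer of
$$l_n(f)+\lambda J(f),\qquad f\in H^m. \tag{1}$$
The constrained solution $\hat f_M$ minimizes $l_n(f)$ subject to $J(f)\le M$.

If $m=1$, truncation to $[-1,1]$ preserves the sign and increases neither $l_n$ nor $J$. In that case we take the solutions in $\mathcal F=\{f\in H^1:|f|\le1\}$. For $m\ge2$ we put $\mathcal F=H^m$. The approximation error is
$$A(\lambda)=\inf_{f\in\mathcal F}\{l(f)-l^*+\lambda J(f)\}.$$

Lin (2000) treated $d=m=1$, with a pointwise theorem and a theorem on the two risks. His risk bound, like most later ones, applies one empirical process inequality to a whole ball of functions and then bounds $R-R^*$ by $l-l^*$. We show that each of these steps can lose a power of $n$, and we replace both by local arguments.

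## 2 Statements of the Results

We write $|B|$ for volume, $B(x_0,r)=\{x\in\Omega:|x-x_0|_\infty\le r\}$, and $\|Z\|_s=(E|Z|^s)^{1/s}$. The symbol $\sim$ means that the ratio of the two sides lies between positive constants.

**Assumption 1** *$X$ has a density on $\Omega$ with values in $[D_1,D_2]$, where $D_1>0$. If $m\geq2$, then also $D_3\le p\le1-D_3$ for some $D_3>0$.*

For $m=1$ this is Lin's Assumption 1, after rescaling the interval.

**Theorem 1** *Under Assumption 1, suppose that $\eta^*$ is constant and $\mu\ge\nu>0$ on $B(x_0,\delta)$, where $0<\delta\le1$. There are $c,C>0$, depending only on $m,d,D_1,D_2,D_3$, such that for all $n$, all $0<\lambda\le c\nu^2\delta^{2m+d}$ and all $0<r\le\delta/4$,*
$$Pr\Big\{\sup_{B(x_0,r)}|\hat f-\eta^*|>C\nu r^{2m}/\lambda\Big\}\le C\exp(-cn\nu^2r^d).$$
*In particular, $|\hat f(x_0)-\eta^*(x_0)|=O_p(n^{-\sigma}\lambda^{-1})$.*

For $d=m=1$ the rate is $n^{-2}\lambda^{-1}$. Lin obtained $n^{-1/3}\lambda^{-2/3}$ under the same hypotheses. Theorem 4 below shows that the new order is exact.

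We turn to the risks. Since Lin's report, rates for the SVM have been obtained by Steinwart and Scovel (2007), Steinwart, Hush and Scovel (2006), Blanchard, Bousquet and Massart (2008) and, for Sobolev spaces in particular, Loustau (2008). The general theory is expressed through the following two conditions. The first is the noise condition of Mammen and Tsybakov (1999).

**Assumption 2** *For some $q\in(0,\infty)$ we have $|\{\mu\le t\}|\le D_4t^q$ for all $t>0$; or $q=\infty$ and $\mu\ge1/D_4$ almost everywhere.*

**Assumption 3** *For some $\beta\in(0,1]$ we have $A(t)\le D_5t^\beta$ for $0<t\le1$.*

Put $\kappa=(2\sigma-1)/(1+q)$. For a Sobolev space, the oracle inequality of Steinwart and Christmann (2008, Theorem 7.23) gives an exponent of $n^{-1}$ no larger than
$$\gamma_0=\frac{\sigma}{1/\beta+\kappa+\sigma q/(1+q)}. \tag{2}$$
That result allows any design distribution. Under Assumption 1 we shall remove the last term of the denominator.

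Other lines of work use different conditions or estimators. Hamm and Steinwart (2021) treat Gaussian kernels under conditions on the distance to the decision boundary. Blaschzyk and Steinwart (2022) obtain faster rates by fitting separately tuned Gaussian machines on the cells of a partition. Cabannes and Vigogna (2023) avoid the comparison of $R$ with $l$ and obtain exponential rates in situations such as separated classes.

The next theorem is our main result. It does not use Assumption 3.

**Theorem 2** *Let Assumptions 1 and 2 hold and let $s\ge1$. Suppose $n\ge n_0$ and $(\log n/n)^\sigma\le\lambda\le n^{-1/2}$. Put $z=1/(n^\sigma\lambda)$. Then*
$$\|R(\hat f)-R^*\|_s\le\begin{cases}C[A(\lambda)+z^{1/\kappa}],&q<\infty,\\ C[A(\lambda)+n\exp(-cn\lambda^{1/\sigma})],&q=\infty.\end{cases} \tag{3}$$
*Let $\psi(z)$ equal $z^{1/\kappa}$, $z\log(1/z)$ or $z$ according as $\kappa>1$, $\kappa=1$ or $\kappa<1$. Then*
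$$\big\|\min\{1,\;l(\hat f)-l^*+\lambda J(\hat f)\}\big\|_s\le3A(\lambda)+C\psi(z), \tag{4}$$
*and, for every $M>A(\lambda)/\lambda$,*
$$\big\|\min\{1,\;l(\hat f_M)-l^*\}\big\|_s\le5\lambda M+C\psi(z). \tag{5}$$
*The constants $n_0,c,C$ depend only on $s,m,d,q,D_1,\dots,D_4$.*

For $m=1$ the excess hinge risk is at most 2, so truncating it at 1 affects only constants.

To state the resulting rates, define
$$\gamma=\frac{\sigma}{1/\beta+\kappa},\qquad \gamma_l=\frac{\sigma}{1/\beta+\max(1,\kappa)},\qquad \beta_q=\frac{1+1/q}{2m+1/q}.$$
We always have $\gamma\ge\gamma_l>\gamma_0$. Let $a_n=n^{-\gamma}$ if $q<\infty$, and $a_n=(\log n/n)^\gamma$ if $q=\infty$. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3 with given constants.

**Theorem 3** *(a) Take $\lambda=Ka_n^{1/\beta}$, where $K>0$ is fixed, and is sufficiently large if $q=\infty$. Then*
$$\sup_{\mathcal P}\|R(\hat f)-R^*\|_s=O(a_n).$$
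*With $\lambda\sim n^{-\gamma_l/\beta}$, the left side of (4) is $O(n^{-\gamma_l})$. If $\beta<1$, the same holds for the left side of (5) with $M\sim n^{\gamma_l(1-\beta)/\beta}$. These last two bounds have an extra factor $\log n$ when $\kappa=1$.*

*(b) Suppose $\beta\le\beta_q$, $D_1\le1\le D_2$, $D_3\le1/4$, and $D_4,D_5$ are sufficiently large. Then for large $n$,*
$$\inf_{\hat\eta}\ \sup_{\mathcal P}E[R(\hat\eta)-R^*]\ge ca_n,$$
*where the infimum is over all classification rules based on the sample.*

*(c) If Assumptions 1 and 2 hold and $\eta^*$ is not almost everywhere constant, then $\liminf_{t\to0}A(t)/t^{\beta_q}>0$.*

By (c), the restriction $\beta\le\beta_q$ excludes only classes in which every Bayes rule is constant. In all other cases the SVM attains the minimax rate, including the logarithm when $q=\infty$.

To compare with Lin's theorem, let $\Gamma\subset\Omega$ be a nonempty closed set such that $\eta^*$ is constant on each component of $\Omega\setminus\Gamma$. Let $\Delta(x)$ be the distance from $x$ to $\Gamma$. For $0\le\underline\alpha\le\bar\alpha$, consider the condition
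$$|\{\Delta\le t\}|\le Ct\quad(t>0),\qquad c\Delta^{\bar\alpha}\le\mu\le C\Delta^{\underline\alpha}\quad\text{off }\Gamma. \tag{6}$$
Lin's Assumption 2 implies (6), with $\Gamma$ the set of points where $p$ crosses $1/2$.

**Corollary 1** *Under Assumption 1 and (6), Theorem 3(a) applies with $q=1/\bar\alpha$ and $\beta=(\underline\alpha+1)/(\underline\alpha+2m)$. For $d=m=1$ this gives*
$$\gamma=\frac{2}{1+\frac1{\underline\alpha+1}+\frac{3\bar\alpha}{\bar\alpha+1}},\qquad \gamma_l=\frac{2}{1+\frac1{\underline\alpha+1}+\max\big(1,\frac{3\bar\alpha}{\bar\alpha+1}\big)}.$$
*If $\underline\alpha=\bar\alpha=\alpha>0$, then $\gamma=(\alpha+1)/(2\alpha+d)$ for every $m$. For $d=1$ this rate is minimax also over Lin's smaller class with exponent $\alpha$ and suitable fixed constants.*

The exponent in Lin's Theorem 2 is $\min\{t(\rho+\theta),\,2/3-t(1+\theta)/3\}$, where $\rho+\theta\le\underline\alpha+1$ and $\rho\le\theta/\bar\alpha$. Maximizing over $t$ shows that it is at most
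$$\frac{2}{3+\frac{1+\theta}{\rho+\theta}}\le\frac{2}{3+\frac1{\underline\alpha+1}+\frac{\bar\alpha}{\bar\alpha+1}}=\gamma_0\le\frac12 .$$
Thus both of his conclusions are strictly improved, for his own estimator $\hat f_M$, for all moments and for all $\underline\alpha,\bar\alpha$. For example, with $d=m=1$ and a common exponent $\alpha$:

| $\alpha$ | Lin (2000), at best | hinge risk of $\hat f$ or $\hat f_M$ | error rate of $\hat f$ |
|---|---|---|---|
| $0$ | $n^{-1/2+\epsilon}$ | $n^{-2/3}$ | $n^{-1}\log n$ |
| $1/4$ | $n^{-1/2}$ | $n^{-5/7}$ | $n^{-5/6}$ |
| $1$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $2$ | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-3/5}$ |

In this setting the bound of Hamm and Steinwart (2021) has exponent $1/2$. For $\alpha>0$, the bound of Blaschzyk and Steinwart (2022, Remark 3) for partitioned machines has exponent $\min\{2/3,(\alpha+1)/(2\alpha+1)\}-\epsilon$.

The last theorem shows that the gap between the last two columns is real.

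**Theorem 4** *Let $P$ satisfy the hypotheses of Theorem 1, with $D_3\le p\le1-D_3$ also when $m=1$. Let $\lambda\le c\nu^2(\delta/2)^{2m+d}$, with $c$ from that theorem, and let $\lambda(n/\log n)^\sigma\to\infty$. Then, for some $c'>0$ and with probability tending to one,*
$$\int_{B(x_0,\delta/2)}|\hat f-\eta^*|\,dx\ge c'n^{-\sigma}\lambda^{-1}. \tag{7}$$
*Suppose also that Assumption 2 holds with $\kappa<1$, that $A(t)\sim t^\beta$ for small $t$ with $\beta<1$, and that $\lambda\le n^{-1/2}$. Then*
$$E\min\{1,\;l(\hat f)-l^*\}\sim\lambda^\beta+n^{-\sigma}\lambda^{-1}. \tag{8}$$

The smallest order of (8) is $n^{-\gamma_l}$. By Corollary 1 and Theorem 3(c), (8) applies in Lin's setting with a common exponent $\alpha<1/2$, provided $p$ is bounded away from 0 and 1 and crosses $1/2$ at least once.

## 3 Discussion

The hinge risk grows linearly as $f$ leaves $\eta^*$. On a cube where the sampling noise is below the local value of $\mu$, the data therefore cannot move the solution as a whole. Only oscillations at finer scales can gain from the noise, and the penalty suppresses them. A global variance bound does not use this fact, and the last term in the denominator of (2) is the price.

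The remaining oscillations have height about $n^{-\sigma}\lambda^{-1}$. They add to the hinge risk without changing the classification. When $\kappa<1$ they dominate the stochastic part of the hinge risk, and in the range of Theorem 4 the inequality $R-R^*\le l-l^*$ cannot give the optimal error rate.

The results have some limits. We use the lower bound on the density and the locality of an integer order penalty, and we do not study data-driven choices of $\lambda$. For $\hat f_M$ we prove only the exponent $\gamma_l$. When $\underline\alpha<\bar\alpha$ or $\bar\alpha=0$, we claim minimax optimality over $\mathcal P$ but not over Lin's smaller class.

The bound on $p$ for $m\ge2$ cannot simply be dropped from Theorem 2. For a noiseless threshold on the line, steep linear functions give $A\equiv0$. Then (3) would give an exponentially small risk uniformly over the threshold, which is impossible.

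The proofs adapt several known devices. Averaging over the layers of a cut-off and iterating over scales are due to De Giorgi and Campanato; see Giaquinta (1983). Armstrong and Smart (2016) run such an iteration down to a random scale in homogenization. Our stopping rule is of the type of Calderón and Zygmund (1952), and Lemma 4.4 is in the spirit of the level set arguments of Caffarelli and Peral (1998). In classification, Lin (2000) localized the problem to an interval for his pointwise theorem, and Blaschzyk and Steinwart (2022) analyzed regions near and far from the boundary separately. The lower bounds use the methods of Assouad and Fano, with a construction like that of Audibert and Tsybakov (2007).

## 4 The Proofs of the Results

The constants $c,C$ may change from line to line. In Lemmas 4.1–4.4 and in the proof of Theorem 1, all constants depend only on $m,d,D_1,D_2,D_3$. Cubes are dyadic subcubes of $\Omega$, and their boundaries, which are null sets, are ignored.

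Let $e(x,t)=E[\phi(Yt)-\phi(Y\eta^*(x))\mid X=x]$. This function is nonnegative and convex in $t$. It equals $\mu(x)|t-\eta^*(x)|$ on $[-1,1]$, and outside this interval it increases in $|t|$ with slope at least $\min(p,1-p)$. Hence, for $f\in\mathcal F$ and $0\le\nu\le1$,
$$\nu|f(x)-\eta^*(x)|\le Ce(x,f(x))+2\nu1\{\mu(x)<\nu\}. \tag{9}$$
Put
$$\mathcal E_B(f)=\int_Be(x,f(x))\,dP_X,\qquad W_B(f)=\mathcal E_B(f)+\lambda J_B(f).$$
Both are nonnegative and additive in $B$. We omit the subscript when $B=\Omega$, so that $A(\lambda)=\inf_{\mathcal F}W$.

For a cube $Q$ of side $r$, let
$$\|u\|_Q=|Q|^{-1}\int_Q|u|\,dx+r^{m-d/2}J_Q(u)^{1/2}.$$
On the unit cube this is equivalent to the $H^m$ norm. Scaling, the Sobolev embedding and the Leibniz rule give a constant $K_0\ge1$ with
$$\sup_Q|u|\le K_0\|u\|_Q,\qquad J_Q(\chi u)\le Cr^{d-2m}\|u\|_Q^2. \tag{10}$$
The second inequality holds for smooth $\chi$ with $|\partial^j\chi|\le Cr^{-|j|}$ for $|j|\le m$.

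We measure the size of $\mu$ on $Q$ by the quantile
$$\mu_Q=\inf\{t\ge0:\ |Q\cap\{\mu\le t\}|\ge|Q|/(2K_0)\}\le1 .$$
It satisfies $|Q\cap\{\mu<\mu_Q\}|\le|Q|/(2K_0)\le|Q\cap\{\mu\le\mu_Q\}|$. Consequently, for every nonincreasing $F\ge0$,
$$|Q|F(\mu_Q)\le2K_0\int_QF(\mu)\,dx. \tag{11}$$

**Lemma 4.1** *There is $K_1\ge2$ such that, for $f,g\in\mathcal F$, $u=f-g$, $0\le\nu\le1$ and $Q$ of side $r$,*
$$\nu|Q|\,\|u\|_Q\le K_1[\mathcal E_Q(f)+\mathcal E_Q(g)]+2\nu r^{m+d/2}J_Q(u)^{1/2}+4\nu|Q|\,1\{\nu>\mu_Q\}.$$

Proof: By (9), $\nu|u|\le C[e(x,f)+e(x,g)]+4\nu1\{\mu<\nu\}$. If $\nu>\mu_Q$, integrate this over $Q$. If $\nu\le\mu_Q$, integrate it over $Q\cap\{\mu\ge\nu\}$. The rest of $Q$ has volume at most $|Q|/(2K_0)$, so by (10) it contributes at most $\nu|Q|\|u\|_Q/2$ to $\nu\int_Q|u|$. This term is absorbed in the left side. △

Fix a nonrandom $g\in\mathcal F$ and let $P_n$ be the empirical measure. Define
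$$Z_Q(f)=(P_n-P)\big\{[\phi(yf(x))-\phi(yg(x))]1_Q(x)\big\},\qquad \xi_Q=2K_1\sup_{0\ne u\in H^m(Q)}\frac{|Z_Q(g+u)|}{|Q|\,\|u\|_Q}.$$
We say that $Q$ is *controlled with remainder* $S_Q\ge0$ if
$$|Z_Q(f)|\le\tfrac12[W_Q(f)+W_Q(g)]+|Q|S_Q\qquad\text{for all }f\in\mathcal F. \tag{12}$$

**Lemma 4.2** *With constants that do not depend on $g$,*
$$Pr\{\xi_Q>t\}\le C\exp\{-cn|Q|\min(t,t^2)\},\qquad t\ge0. \tag{13}$$
*If $\xi_Q\le1$, then $Q$ is controlled with remainder*
$$b_Q=\lambda^{-1}|Q|^\sigma\xi_Q^2+\xi_Q1\{\xi_Q>\mu_Q\}.$$

Proof: Write $u=v/w$ with $\|v\|_Q=1$ and $w>0$, and let $G=1-yg(x)$. Then
$$\frac{\phi(y(g+u))-\phi(yg)}{\|u\|_Q}=(wG-yv)_+-(wG)_+=(G_w-yv)_+-(G_w)_+,$$
where $G_w$ is $wG$ truncated to $[-K_0,K_0]$. The last equality holds because $|v|\le K_0$. The final expression is bounded by $K_0$ and is 1-Lipschitz in each of $G_w$ and $v$.

At each point the sign of $G_w$ is fixed and $|G_w|$ is nondecreasing in $w$. So for any probability measure $\Pi$ on $Q\times\{-1,1\}$ and $w<w'$,
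$$\Pi(G_{w'}-G_w)^2\le K_0\big(\Pi|G_{w'}|-\Pi|G_w|\big).$$
Thus $\{G_w\}$ is covered by $1+K_0^2/\epsilon^2$ balls of radius $\epsilon$ in $L_2(\Pi)$. The set $\{\|v\|_Q\le1\}$ has $\epsilon$-entropy at most $C\epsilon^{-d/m}$ in the supremum norm (Birman and Solomjak, 1967). Since $d/m<2$, our class, multiplied by $1_Q$, has a bounded uniform entropy integral relative to the envelope $K_01_Q$.

Let $Z$ be the supremum of $|P_n-P|$ over this class. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds $\sqrt n\,EZ$ by a constant times the uniform entropy integral times the $L_2(P)$ norm of the envelope. Hence $EZ\le C(|Q|/n)^{1/2}$. For functions bounded by $K_0$ with variances at most $v_0$, Talagrand's inequality (Bousquet, 2002) gives
$$Pr\big\{Z>2EZ+C(v_0\tau/n)^{1/2}+CK_0\tau/n\big\}\le e^{-\tau}.$$
Here $v_0\le C|Q|$, and (13) follows.

For the second claim, apply Lemma 4.1 with $\nu=\xi_Q$ and $u=f-g$:
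$$|Z_Q(f)|\le\tfrac12[\mathcal E_Q(f)+\mathcal E_Q(g)]+\xi_Qr^{m+d/2}J_Q(u)^{1/2}+\xi_Q|Q|1\{\xi_Q>\mu_Q\}.$$
The middle term is at most $\lambda J_Q(u)/4+\lambda^{-1}\xi_Q^2|Q|^{1+\sigma}$, and $J_Q(u)\le2J_Q(f)+2J_Q(g)$. △

Put $\Phi_Q(f)=W_Q(f)-W_Q(g)+Z_Q(f)$. This is the contribution of $Q$ to the difference between the values of (1) at $f$ and at $g$. If (12) holds, then
$$\tfrac12W_Q(f)-\tfrac32W_Q(g)-|Q|S_Q\ \le\ \Phi_Q(f)\ \le\ \tfrac32W_Q(f)+|Q|S_Q. \tag{14}$$

Now fix a dyadic length $h\le1$ and $\nu\in(0,1]$. Call the cubes of side $h$ *cells*. For a union of cells $U$, let $U^+$ be the union of all cells whose closures meet the closure of $U$. Put
$$V_B=W_B(\hat f)+W_B(g),\qquad T=\nu^2h^{2m+d}/\lambda .$$
Call a cell *regular* if $\mu_Q\ge\nu$ and $V_Q\le T$.

**Lemma 4.3** *There is $K_2\ge1$ with the following properties. On a regular cell,*
$$\sup_Q|\hat f-g|\le K_2(\nu h^{2m}/\lambda)(V_Q/T)^{1/2}. \tag{15}$$
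*If all cells of $U^+$ are controlled and all cells of $U^+\setminus U$ are regular, then*
$$V_U\le K_2\Big[V_{U^+\setminus U}+W_{U^+}(g)+\sum_{Q\subset U^+}|Q|S_Q\Big]. \tag{16}$$

Proof: Let $u=\hat f-g$. On a regular cell, Lemma 4.1 gives
$$\|u\|_Q\le C\frac{\nu h^{2m}}{\lambda}\Big[\frac{V_Q}T+\Big(\frac{V_Q}T\Big)^{1/2}\Big]\le C\frac{\nu h^{2m}}{\lambda}\Big(\frac{V_Q}T\Big)^{1/2}.$$
This proves (15). It also gives $\lambda h^{d-2m}\|u\|_Q^2\le CV_Q$.

Mollify the indicator of the $h/2$-neighborhood of $U$ at radius $h/4$. The result is a smooth $\chi$ with values in $[0,1]$, equal to 1 on $U$ and to 0 on $\Omega\setminus U^+$, with $|\partial^j\chi|\le Ch^{-|j|}$. The function $\tilde f=g+(1-\chi)u$ belongs to $\mathcal F$. On each cell of $U^+\setminus U$, the convexity of $e$ and (10) give
$$W_Q(\tilde f)\le\mathcal E_Q(\hat f)+\mathcal E_Q(g)+2\lambda J_Q(g)+C\lambda h^{d-2m}\|u\|_Q^2\le CV_Q .$$
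We have $\tilde f=g$ on $U$ and $\tilde f=\hat f$ outside $U^+$. Since $\hat f$ minimizes (1),
$$\sum_{Q\subset U^+}\Phi_Q(\hat f)\le\sum_{Q\subset U^+\setminus U}\Phi_Q(\tilde f).$$
Applying (14) to both sides yields (16). △

**Proof of Theorem 1:** Take $g\equiv\eta^*(x_0)$. Every cube in $B(x_0,\delta)$ has $W_Q(g)=0$ and $\mu_Q\ge\nu$. Choose a power of two $L$, and then $\epsilon\in(0,1)$, such that
$$K_2[L^{-1}+(6L)^d\epsilon^2]\le2^{-2m-d}. \tag{17}$$
Fix nested cubes of side $2^{-j}$ containing $x_0$, and let $B_j$ be the $j$th of them together with its neighbors of the same size. Let $j_0$ be the least integer with $2^{1-j_0}\le\delta$, so that $B_{j_0}\subset B(x_0,\delta)$.

At step $j\ge j_0$ we use cells of side $h_j=2^{-j-1}/L$ and put $T_j=\nu^2h_j^{2m+d}/\lambda$. There are at most $(6L)^d$ cells in $B_j$. Let $E_j$ be the event that they all have $\xi_Q\le\epsilon\nu$. On $E_j$ they are controlled with $|Q|S_Q\le\epsilon^2T_j$, by Lemma 4.2. We claim that
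$$V_{B_j}\le T_j\qquad\text{on }E_{j_0}\cap\dots\cap E_j. \tag{18}$$

For $j=j_0$, comparison with the zero function gives
$$\sum_{Q\subset B_{j_0}}\Phi_Q(\hat f)\le l_n(\hat f)+\lambda J(\hat f)\le1 .$$
By (14) and (17), $V_{B_{j_0}}\le2+T_{j_0}/2$. The condition on $\lambda$ ensures $T_{j_0}\ge4$, so (18) holds for $j_0$.

Suppose that $V_{B_j}\le T_j$ and that $E_j$ holds. Then all cells of $B_j$ are regular. Let $U_0=B_{j+1}$ and $U_{i+1}=U_i^+$, so that $U_L\subset B_j$. One of the $L$ disjoint layers $U_{i+1}\setminus U_i$ has $V\le T_j/L$. Applying (16) to this $U_i$ and using (17), we get $V_{B_{j+1}}\le2^{-2m-d}T_j=T_{j+1}$. This proves (18).

Choose $j$ with $2^{-j-1}\le r<2^{-j}$. Then $j\ge j_0$ and $B(x_0,r)\subset B_j$. On the event in (18), inequality (15) gives $|\hat f-\eta^*|\le K_2\nu r^{2m}/\lambda$ on $B(x_0,r)$. By (13), this event fails with probability at most
$$\sum_{i=j_0}^jC\exp(-cn\nu^2h_i^d)\le C\exp(-cn\nu^2r^d),$$
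provided $n\nu^2r^d\ge1$. If $n\nu^2r^d<1$, the theorem is trivial for large $C$. Its last assertion follows by taking $r=(t/n)^{1/d}$ with $t$ large. △

The next lemma bounds the error rate directly. Cells with a small remainder make no contribution to the bound.

**Lemma 4.4** *Suppose that $\nu h^{2m}\le\lambda$ and that every cell is controlled. There are constants $\epsilon,C>0$ such that*
$$R(\hat f)-R^*\le C\big[W(g)+\nu|\{\mu<\nu\}|+\Sigma\big],\qquad \Sigma=\sum_Q|Q|S_Q\,1\{|Q|S_Q>\epsilon T\}.$$

Proof: Let $\theta=1/(4K_2^2)$. Choose an integer $L$, and then $\epsilon$, so that
$$K_2[3^d\theta/L+(3L)^d\epsilon]\le\theta/2 .$$
Group the cells into blocks, namely the intersections of $\Omega$ with the cubes of the lattice of side $Lh$. Call a block $B$ *heavy* if $V_B>\theta T$ or if it contains a cell with $\mu_Q<\nu$. Call it *light* otherwise. All cells of a light block are regular.

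Let $U_0$ be the union of the heavy blocks and $N_1$ their number. Let $N_0$ be the number of cells with $\mu_Q<\nu$. Then
$$\theta TN_1\le V_{U_0}+\theta TN_0. \tag{19}$$
Put $U_{i+1}=U_i^+$. The set $U_L$ lies in the heavy blocks and their neighbors, so it has at most $(3L)^dN_1$ cells. The set $U_L\setminus U_0$ lies in at most $3^dN_1$ light blocks. Hence some layer $U_{i+1}\setminus U_i$ with $i<L$ has $V\le3^dN_1\theta T/L$. Applying (16) to this $U_i$ gives
$$V_{U_0}\le K_2[3^d\theta/L+(3L)^d\epsilon]TN_1+K_2[W(g)+\Sigma]\le\tfrac12\theta TN_1+K_2[W(g)+\Sigma].$$
Together with (19), this yields
$$V_{U_0}\le TN_0+2K_2[W(g)+\Sigma].$$
Since $T\le\nu h^d$, (11) gives $TN_0\le2K_0\nu|\{\mu<\nu\}|$.

Note that $e(x,t)\ge\mu(x)/2$ whenever $t\eta^*(x)\le1/2$. Consider a point where $\mathrm{sign}\hat f\ne\eta^*$. If it lies in $U_0$, then $\mu\le2e(x,\hat f)$ there. If it lies outside $U_0$, then $|\hat f-g|\le1/2$ by (15), so $g\eta^*\le1/2$ and $\mu\le2e(x,g)$ there. Therefore $R(\hat f)-R^*\le2V_{U_0}+2W(g)$. △

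**Proof of Theorem 2:** First let $q<\infty$. Put $\nu=z^{1/(2\sigma-1)}$. The range of $\lambda$ gives
$$n^{-1/2}\le\nu\le(\log n)^{-\sigma/(2\sigma-1)},\qquad (\lambda/\nu)^{1/(2m)}=(n\nu^2)^{-1/d}\le1 .$$
Let $h$ be the dyadic length with $h\le(\lambda/\nu)^{1/(2m)}<2h$, and let $N=nh^d$. Then
$$\nu h^{2m}\le\lambda,\qquad T\sim\nu h^d,\qquad 2^{-d}\nu^{-2}<N\le\nu^{-2}.$$
Let $E_*$ be the event that every cell has $\xi_Q\le1$. By (13), $Pr(E_*^c)\le Cn\exp(-c\nu^{-2})$. Since $\log n\le\nu^{-2+1/\sigma}$, this is $O(\nu^k)$ for every fixed $k$. The variables in (3)–(5) are bounded by 1, so $E_*^c$ contributes negligibly to their norms.

*A stopping rule.* Starting from the cells, split a cube $Q$ into its $2^d$ children if $n|Q|>1$ and every child $Q'$ has $\xi_{Q'}\le\mu_{Q'}$. Continue until no cube can be split. The terminal cubes partition $\Omega$ and have $n|Q|>2^{-d}$. Each is either a cell or satisfies $\xi_Q\le\mu_Q\le1$.

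Let $S(x)=b_Q$ for the terminal cube $Q$ containing $x$. On $E_*$, Lemma 4.2 applies to every terminal cube. Adding the inequalities (12), we see that each cell $Q$ is controlled with remainder $S_Q=|Q|^{-1}\int_QS$.

*Moments of the remainder.* We claim that, for every fixed $k\ge1$,
$$\Big\|\int_\Omega(S/\nu)^kdx\Big\|_s\le C\sum_t(t/N)^{k(\sigma-1)}\,t^{-q/2}, \tag{20}$$
where $t$ runs over the numbers $N2^{-dj}>2^{-d}$, $j\ge0$.

Consider a cube with $n|Q|=t$. Since $z=\nu^{2\sigma-1}$ and $\nu^2\le1/N$,
$$\nu^{-1}\lambda^{-1}|Q|^\sigma\xi_Q^2=(\nu^2t)^{\sigma-1}\,t\xi_Q^2\le(t/N)^{\sigma-1}\,t\xi_Q^2 .$$
By (13), every moment of $t\xi_Q^2$ is bounded. If $Q$ is terminal, then $t\le1$ or some child has $\xi_{Q'}>\mu_{Q'}$. In both cases
$$Pr\{Q\text{ is terminal}\}\le C\sum_{Q'}\exp(-ct\mu_{Q'}^2),$$
where the sum is over the children of $Q$. By the Cauchy–Schwarz inequality, $\|(t\xi_Q^2)^k1\{Q\text{ is terminal}\}\|_s$ obeys the same bound with other constants. Summing over the cubes of this size and using (11) and Assumption 2,
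$$\sum_Q|Q|\sum_{Q'}\exp(-ct\mu_{Q'}^2)\le C\int_\Omega\exp(-ct\mu^2)\,dx\le Ct^{-q/2}.$$
Minkowski's inequality now gives (20) for the first term of $b_Q$.

The second term of $b_Q$ vanishes on terminal cubes other than cells. On a cell, (13) and the Cauchy–Schwarz inequality give
$$\|(\xi_Q/\nu)^k1\{\xi_Q>\mu_Q\}\|_s\le C\exp(-cN\mu_Q^2).$$
Its total contribution is thus at most $CN^{-q/2}$, which is the term $t=N$ of the sum. This proves (20).

*The hinge risk.* Take $k=1$ in (20). The sum is of order $N^{-q/2}$, $N^{1-\sigma}\log N$ or $N^{1-\sigma}$ according as $q$ is less than, equal to or greater than $2\sigma-2$. These are the cases $\kappa>1$, $\kappa=1$ and $\kappa<1$. As $\nu^{1+q}=z^{1/\kappa}$, we obtain $\|\int S\|_s\le C\psi(z)$.

Since $\sum_Q\Phi_Q(\hat f)\le0$, inequality (14) gives
$$W(\hat f)\le3W(g)+2\int S\qquad\text{on }E_* .$$
Take norms, and then the infimum over $g$. This proves (4).

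If $\lambda M>A(\lambda)$, choose $g$ with $W(g)\le\lambda M$. Then $J(g)\le M$, so $l_n(\hat f_M)\le l_n(g)$ and $\sum_Q\Phi_Q(\hat f_M)\le\lambda M$. By (14), $W(\hat f_M)\le5\lambda M+2\int S$ on $E_*$. This proves (5).

*The error rate.* Take $k\ge1$ with $k(\sigma-1)>q/2$. The sum in (20) is then at most $CN^{-q/2}\le C\nu^q$. Every cell that contributes to $\Sigma$ in Lemma 4.4 has $S_Q>c\nu$. By Jensen's inequality,
$$\Sigma\le C\nu\sum_Q|Q|(S_Q/\nu)^k\le C\nu\int_\Omega(S/\nu)^kdx,$$
so $\|\Sigma\|_s\le C\nu^{1+q}$. Also $\nu|\{\mu<\nu\}|\le D_4\nu^{1+q}$. Lemma 4.4, followed by the infimum over $g$, gives (3).

*The case $q=\infty$.* Assumption 2 then holds for every finite exponent, and (4) and (5) follow. For (3), take $\nu=1/D_4$ and again $h\le(\lambda/\nu)^{1/(2m)}<2h$. Then $h^d\sim\lambda^{1/\sigma}$, and there are at most $Cn$ cells. Let $\epsilon<1$ be the constant in Lemma 4.4. Outside an event of probability at most $Cn\exp(-cn\lambda^{1/\sigma})$, every cell has $\xi_Q\le\epsilon^{1/2}\nu$. Every cell is then controlled with $|Q|b_Q\le\epsilon T$. Hence $\Sigma=0$ and $R(\hat f)-R^*\le CW(g)$, which gives (3). △

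**Proof of Theorem 3:** (a) We have $1/2<\gamma_l/\beta<\sigma$, and also $1/2<\gamma/\beta<\sigma$ when $q<\infty$. For $q=\infty$ the first choice is $\lambda=K(\log n/n)^\sigma$. So all the stated values of $\lambda$ are eventually in the range of Theorem 2, and the bounds follow by substitution. For $\hat f_M$, apply (5) with $\lambda$ defined by $M=2D_5\lambda^{\beta-1}$.

(b) We take $X$ uniform and $\mu\le1/2$, so that Assumption 1 holds. The Kullback–Leibler divergence between two such laws is at most $C\int(p-p')^2dx$. We use two standard facts (Tsybakov, 2009, Chapter 2). The two error probabilities of a test between laws with divergence $\mathcal K$ sum to at least $e^{-\mathcal K}/2$. The average error probability in identifying one of $N$ laws with pairwise divergences at most $\mathcal K$ is at least $1-(\mathcal K+\log2)/\log N$.

First let $q<\infty$. Put $\nu=a_n^{1/(1+q)}$, so that $n\nu^2\to\infty$, and take a dyadic $h\sim(n\nu^2)^{-1/d}$. Then $\nu h^{2m}\sim a_n^{1/\beta}$. Since $\beta\le\beta_q$, this implies $h\le C\nu^q$. We can therefore select $k=\lceil\nu^qh^{-d}\rceil$ cells, and $kh^d\sim\nu^q$. In a selected cell with center $x_j$, set
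$$\mu(x)=\frac\nu2\min\Big\{1,\ \Big|\frac{|x-x_j|}h-\frac14\Big|\Big\}^{1/q}.$$
Elsewhere set $\mu=1/2$. For $\tau\in\{-1,1\}^k$, let $\eta^*=\tau_j$ on the Euclidean ball of radius $h/4$ about $x_j$, and let $\eta^*=1$ outside these balls.

For $t<1/2$ we have $|\{\mu\le t\}|\le Ckh^d\min\{1,(t/\nu)^q\}\le Ct^q$. So Assumption 2 holds.

The constant function 1 shows that $A(t)\le Ckh^d\nu$. Mollifying $\eta^*$ at radius $\epsilon h/8$, where $0<\epsilon\le1$, shows that
$$A(t)\le Ckh^d\big[\nu\epsilon^{1+1/q}+th^{-2m}\epsilon^{1-2m}\big].$$
When $t\le\nu h^{2m}$, take $\epsilon^{2m+1/q}=t/(\nu h^{2m})$. Since $kh^d\nu\sim(\nu h^{2m})^\beta$ and $\beta\le\beta_q$, we get for all $t$
$$A(t)\le Ckh^d\nu\min\big\{1,\ (t/(\nu h^{2m}))^{\beta_q}\big\}\le Ct^\beta. \tag{21}$$
So Assumption 3 holds.

If two sign vectors differ in one coordinate, the laws of the sample have divergence at most $Cn\nu^2h^d\le C$. By the first fact, at each point of each ball any rule disagrees with $\eta^*$ with probability at least $c$, on average over $\tau$. The average excess error is therefore at least $ck\nu h^d\sim a_n$.

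Now let $q=\infty$. Take the largest dyadic $h$ with $nh^d\le c_0\log n$, where $c_0$ is a small constant. Let $k=\lceil h^{2m\beta-d}\rceil$. Since $2m\beta\le1$, we have $kh^d\sim h^{2m\beta}\sim a_n$. Form $k$ disjoint groups of $N=\lfloor h^{-d}/k\rfloor$ cells each. For large $n$ we have $\log N\ge(\sigma\beta/2)\log n$.

Give each cell its concentric ball of radius $h/4$, and choose one ball from each group. Let $\eta^*=-1$ on the chosen balls and $\eta^*=1$ elsewhere, with $\mu\equiv1/2$. Then (21) holds with $\nu=1$ and $1/q=0$, so these laws belong to $\mathcal P$.

Fix the choices in all groups but one. The remaining $N$ laws of the sample have pairwise divergences at most $Cnh^d\le\frac14\log N$, if $c_0$ is small. Given a rule, guess the ball of this group in which the rule equals $-1$ on the largest volume. By the second fact, the guess is wrong with average probability at least $1/2$. When it is wrong, the rule disagrees with $\eta^*$ within the group on at least the volume of one ball. Summing over the groups gives an average excess error of at least $ckh^d\sim a_n$.

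(c) Here the constants may depend on $P$. Since $\eta^*$ is not constant, there are a coordinate vector $v$ and a smooth $\zeta$, compactly supported in the interior of $\Omega$, with $\int\eta^*\partial_v\zeta\ne0$. As $y\downarrow0$,
$$y^{-1}\int[\eta^*(x+yv)-\eta^*(x)]\zeta(x)\,dx\to-\int\eta^*\partial_v\zeta .$$
So for all small $y$, the points $x\in\mathrm{supp}\,\zeta$ with $\eta^*(x+yv)\ne\eta^*(x)$ have volume at least $cy$.

For such an $x$, the sequence $\eta^*(x+jyv)$, $0\le j\le2m$, is nonconstant and takes one value at least $m+1$ times. It is therefore not a polynomial in $j$ of degree less than $m$, and one of its $m$th differences is nonzero. This difference is an even integer. Hence, for any $f\in\mathcal F$, either $|f-\eta^*|>2^{-m}$ at one of the nodes, or the corresponding $m$th difference of $f$ has absolute value at least 1.

The $m$th difference of $f$ with step $yv$ has squared $L_2$ norm at most $y^{2m}J(f)$. By (9) and Markov's inequality,
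$$cy\le C\big[\,|\{\mu<\nu\}|+\nu^{-1}\mathcal E(f)+y^{2m}J(f)\big],\qquad0<\nu\le1 .$$
Take $\nu=c_1y^{1/q}$, with $c_1$ so small that the first term is absorbed in the left side. Then $A(\nu y^{2m})\ge c\nu y$ for all small $y$. Since $\nu y\sim(\nu y^{2m})^{\beta_q}$, this is the assertion. △

**Proof of Corollary 1:** Assumption 2 with $q=1/\bar\alpha$ is immediate from (6). Extend $\eta^*$ to $\mathbb R^d$ by composing it with the nearest point projection onto $\Omega$, and let $g$ be its mollification at radius $h$. Then $|g|\le1$, the $m$th derivatives of $g$ are $O(h^{-m})$, and $g=\eta^*$ on $\{\Delta>h\}$. Therefore
$$A(t)\le Ch(h^{\underline\alpha}+th^{-2m}).$$
The choice $h=t^{1/(\underline\alpha+2m)}$ gives Assumption 3.

For the last claim let $h=n^{-1/(2\alpha+1)}$. Let $u_\pm$ be the continuous piecewise linear function that equals $x-1/2$ when $|x-1/2|\ge2h$ and has one further knot, at $1/2\pm h$, where it vanishes. Take $X$ uniform and $2p_\pm-1=\frac12\mathrm{sign}(u_\pm)|u_\pm|^\alpha$. The slopes of $u_\pm$ lie in $[2/3,2]$, so both laws satisfy Lin's assumptions with fixed constants. The laws of the sample have divergence at most $Cnh^{2\alpha+1}=C$. On $|x-1/2|\le h/2$ the two Bayes rules are opposite and $\mu\ge ch^\alpha$. The testing inequality gives the lower bound $ch^{\alpha+1}$. △

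**Proof of Theorem 4:** By symmetry assume $\eta^*(x_0)=1$, and let $B=B(x_0,\delta/2)$. Cover $B$ by $O(n)$ sets $B(x,r)$ with $x\in B$ and $r=(K\log n/n)^{1/d}$, where $K$ is large. Theorem 1, with $\delta/2$ in place of $\delta$, shows that $\hat f\ge0$ on $B$ with probability tending to one.

The set $B$ contains at least $cn$ cubes of the dyadic size with $2^{-d}<n|Q|\le1$. Call such a cube *isolated* if it contains exactly one observation, and this observation lies in the concentric cube of half the side and has label $-1$. Each cube is isolated with probability at least $c$. Changing one observation changes the number of isolated cubes by at most 2. By the bounded differences inequality, there are at least $cn$ isolated cubes with probability tending to one.

For an isolated cube $Q$, take a smooth $v$ supported in its interior, equal to 1 on the half cube, with derivatives of order $2m$ bounded by $Cn^\sigma$. Since $\hat f\ge0$ at the observation, (1) is differentiable at $\hat f$ in the direction $v$, and the derivative vanishes. Integration by parts gives
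$$\frac1n+2\lambda\int_Q(\hat f-1)\,(-\nabla^2)^mv\,dx=0 .$$
Thus $\int_Q|\hat f-1|\ge cn^{-1-\sigma}\lambda^{-1}$. Summing over the isolated cubes proves (7).

The upper bound in (8) follows from (4). By (7) and (9), the left side of (8) is at least $cz$. This is enough when $\lambda^\beta\le z$. If $\lambda^\beta>z$, then (4) and Markov's inequality give $\lambda J(\hat f)\le C\lambda^\beta$ with probability at least $1/2$. On this event, for $\epsilon\in(0,1)$,
$$l(\hat f)-l^*\ge A(\epsilon\lambda)-\epsilon\lambda J(\hat f)\ge(c\epsilon^\beta-C\epsilon)\lambda^\beta .$$
Since $\beta<1$, the coefficient is positive for a small fixed $\epsilon$. △
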